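# NEARLY OPTIMAL COMMUNICATION FOR FEDERATED KERNEL k-MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of bits needed to solve kernel k-means under federated settings is studied in this paper. The data are held by $M$ users, and each user must label its own samples so that the joint clustering is within a factor $1+\epsilon$ of the optimum. Two mechanisms are developed. Peeling projection (PP) reduces the dimension to about $\sqrt k/\epsilon$ without sending a basis of the reduced space. Multilevel selection (MLS) then finds near-optimal centers from many coarse messages and a few fine ones. Three results are proved: 1) for every kernel, $\tilde O((M+k)k/\epsilon^2)$ bits suffice; 2) every algorithm needs $\Omega(Mk/\epsilon^2)$ bits, so the communication complexity is $\tilde\Theta(Mk/\epsilon^2)$ whenever $k=O(M)$; 3) for fixed $k$, the optimal number of bits uploaded by all users together is $\tilde\Theta(M+1/\epsilon^2)$. Up to logarithmic factors, two users can thus solve 2-means with the communication needed to estimate one inner product.

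## 1 INTRODUCTION

In many applications, the samples to be clustered are generated on users' devices and are too costly to collect. The federated kernel k-means algorithm of Anonymous, called FK k-means, keeps both the samples and their spectral embeddings on the devices. Its messages do not grow with the number of samples $N$, but with its stated parameters it uploads about $Mk^2/\epsilon^4$ numbers. This raises the question of how much communication the task itself requires.

Three issues must be resolved to answer it: 1) how to agree on a low-dimensional representation cheaply; 2) how to optimize a nonconvex objective globally without collecting a coreset; 3) how to rule out every cheaper algorithm. The first two already arise for $k=M=2$. Sending $1/\epsilon$ principal directions after a random projection to dimension $1/\epsilon^2$ takes $1/\epsilon^3$ numbers. So does sending a coreset of $1/\epsilon^2$ points in dimension $1/\epsilon$.

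For the first issue, PP alternates between setting aside the dominant directions and randomly projecting the rest. The cluster means of the remainder become shorter in each round, so a cruder projection can be tolerated. The number of transmitted directions doubles while their length halves.

For the second issue, MLS writes the objective as a telescoping sum over precisions. At precision $m\ge k$, a sample is described by about $m$ bits, a set of centers is described by about $km$ bits, and the correction term has variance about $k/m^2$. The cost of estimating that term is $1/\epsilon^2$ times the product of these three quantities, which does not depend on $m$.

For the third issue, a near-optimal labeling is shown to reveal information about $\Omega(k)$ inner products on an average link. Each of them costs $\Omega(1/\epsilon^2)$ bits.

The resulting bounds match for all small $\epsilon$ when $k=O(M)$. This covers the usual federated setting, and it covers every $M\ge2$ when $k$ is fixed. To the best of the author's knowledge, both bounds are new even for linear k-means.

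## 2 RELATED WORK

### 2.1 Distributed Kernel k-means

Balcan et al. (2016) give a distributed kernel PCA algorithm that transmits selected samples. FK k-means avoids this by using random features, and it finishes with the distributed k-means algorithm of Balcan et al. (2013). Random projections to dimension $\tilde O(\epsilon^{-2})$ preserve all clustering costs (Makarychev et al., 2019). Random Fourier features do the same for the Gaussian kernel (Cheng et al., 2023).

### 2.2 Coresets and Lower Bounds

Cohen-Addad et al. (2026) build a coreset in $\mathbb R^d$ with $\tilde O(Mk+dk/\epsilon^4)$ bits. Coresets of size $\tilde O(k^{3/2}/\epsilon^2)$ exist (Cohen-Addad et al., 2022), and size $\tilde O(k/\epsilon^3)$ suffices to preserve approximate solutions (Prabhu et al., 2026). PCA reduces the dimension to $O(k/\epsilon)$ (Cohen et al., 2015).

Zhu et al. (2024) show that a summary of the costs of *all* center sets needs $\Omega(dk/\epsilon^2)$ bits for large $d$. MLS does not produce such a summary. Chen et al. (2016) prove an $\Omega(Mk)$ communication lower bound for computing approximate centers.

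Table 1 compares the upper bounds. Its first three rows are obtained by combining the cited results.

**Table 1: Total communication in bits, up to logarithmic factors**

| Method | Cost |
|---|---|
| Random projection and Cohen-Addad et al. (2026) | $Mk/\epsilon^2+k/\epsilon^6$ |
| Random projection and the smaller coresets above | $Mk/\epsilon^2+k\min\{\sqrt k,1/\epsilon\}/\epsilon^4$ |
| Random projection, PCA and a coreset | $(Mk+k^{5/2})/\epsilon^3$ |
| This paper, upper bound | $(Mk+k^2)/\epsilon^2$ |
| This paper, lower bound | $Mk/\epsilon^2$ |

### 2.3 Borrowed Techniques

The split into a principal part and a randomly projected remainder appears in Cohen et al. (2015), and norm sampling is due to Frieze et al. (2004). MLS combines multilevel Monte Carlo (Giles, 2008), sign sketches (Charikar, 2002), and PAC-Bayesian bounds (McAllester, 1999) with Gaussian perturbations and a logarithmic influence function (Catoni & Giulini, 2017).

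The lower bound uses a Gaussian form of the gap-Hamming problem (Chakrabarti & Regev, 2012; Hadar et al., 2019). It treats one link at a time, as in Phillips et al. (2012).

## 3 PRELIMINARY

Let $\phi_1,\dots,\phi_N$ be the feature vectors of the samples, and let $K$ be their kernel matrix. For a partition $Y$ into at most $k$ clusters, let $\Pi_Y$ be the orthogonal projection onto the span of the cluster indicators. The objective is

$$f_K(Y)=\mathrm{Tr}(K)-\mathrm{Tr}(\Pi_YK)=\sum_{I\in Y}\frac1{2|I|}\sum_{i,j\in I}\|\phi_i-\phi_j\|^2,\tag{1}$$

and its minimum is $\mathrm{OPT}$. For explicit points forming the rows of a matrix $X$, the objective is $f_X(Y)=\|X-\Pi_YX\|_F^2$, with minimum $\mathrm{OPT}_X$.

**Parameters.** Let $2\le k,M\le N$ and $0<\epsilon\le1/2$. The kernel is scaled by a public constant so that distinct feature vectors are at distance at least 1 and all have norm at most $\Lambda$. Put $U=N\Lambda/\epsilon$. The notation $\tilde O$ hides powers of $\log U$, and a *word* has $O(\log U)$ bits. An event holds *with high probability* if it fails with probability at most $U^{-c}$, where the constant $c$ can be taken as large as needed.

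**Model.** The server holds no data and has a private link to each user. It decides who speaks next, and messages are self-delimiting. Randomness is shared and computation is unrestricted. A user's messages and labels depend only on its data, the randomness and the history of its link.

The *total cost* is the worst-case number of bits on all links, with a broadcast charged once per user. The *upload cost* counts only the bits sent by users. An algorithm is *$\epsilon$-accurate* if its labels satisfy $f_K(Y)\le(1+\epsilon)\mathrm{OPT}$ with probability at least $0.9$.

**Norm sampling.** Suppose the users hold vectors $t_i$, and let $E=\sum_i\|t_i\|^2$. Each user uploads its share of $E$, and the server tells it how many samples to draw. This yields independent samples with probabilities $\|t_i\|^2/E$, at an overhead of $O(1)$ words per user.

**Seeding.** The k-means++ procedure picks at most $k$ points, called *anchors*, by one uniform sampling and at most $k-1$ norm samplings. Each anchor is broadcast. The expected sum of squared distances to the nearest anchor is at most $8(\ln k+2)$ times the optimum (Arthur & Vassilvitskii, 2007). It is therefore $O(\log k)$ times the optimum with probability $0.99$.

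## 4 MULTILEVEL FEDERATED KERNEL k-MEANS

PP is described in Section 4.1. Its output is clustered by MLS, which is described in Section 4.2.

### 4.1 Peeling Projection

The users evaluate $d_0=O(\epsilon^{-2}\log U)$ shared independent centered Gaussian processes, whose covariance is the kernel, at their samples. After division by $\sqrt{d_0}$, each sample becomes a point in $\mathbb R^{d_0}$. If $k>\epsilon^{-2}$, PP stops here.

Otherwise, seeding is run. The coordinates of each point in the span of the anchors are *frozen*: they are stored locally, in a common orthonormal basis. The orthogonal component is the point's *active vector*.

Let $D$ run through $k,2k,4k,\dots$, ending at the first value that is at least $\sqrt k/\epsilon$. Let $L_0$ be the number of these values, and put $\eta_D=\epsilon\sqrt{D/k}/L_0$. Round $D$ has three steps:

1. $\tilde O(D)$ active vectors are drawn by norm sampling and broadcast.
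2. The coordinates of every active vector in the span of these samples are frozen.
3. The remainder is multiplied by a shared matrix with $d_D=O(\eta_D^{-2}\log U)$ rows and independent $\mathcal N(0,1/d_D)$ entries. The product is the new active vector.

If all active vectors vanish, they are discarded and PP stops. The output point is the concatenation of all frozen coordinates and the last active vector. Newly computed coordinates are always rounded to multiples of $U^{-c}$, for a large constant $c$.

### 4.2 Multilevel Selection

**Preparation.** Let the points lie in $\mathbb R^d$. They are rescaled so that their coordinates are integers and distinct points are at distance at least $\sqrt{Nd}/\epsilon$. Let $R=U^{O(1)}$ be a public bound on their norms.

Seeding is run again. Each point is written as $x=a+r$, where $a=a_x$ is its nearest anchor and $r=r_x$ is its residual. Put

$$\Sigma=\sum_xrr^\top,\qquad\Delta=\mathrm{Tr}\,\Sigma,\qquad\mathcal P=\{x:r\ne0\}.$$

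If $\Delta=0$, the anchors give an optimal clustering. Otherwise

$$\|r\|^2\ge Nd/\epsilon^2\ \text{ on }\mathcal P,\qquad Nd\le\epsilon^2\Delta.\tag{2}$$

For each anchor, every user uploads the number of its points equal to that anchor. It also uploads the sums of $1$, $\lceil\|r\|\rceil$ and $\lceil\|r\|\rceil^2$ over its other points with that anchor.

Next, $\Delta$ and $s=\tilde O(d)$ norm samples $r_1,\dots,r_s$ of the residuals are broadcast. All parties form

$$S=\frac{2\Delta}{s}\sum_{i=1}^s\frac{r_ir_i^\top}{\|r_i\|^2}+\frac\Delta dI.$$

Its trace is $3\Delta$, and $\Sigma\preceq S$ with high probability (Lemma 1).

For $m\ge k$, let $P_m$ project onto the span of the anchors and the top $\min\{m,d\}$ eigenvectors of $S$. For $m<k$, let $P_m=0$. With $Q_m=I-P_m$,

$$\operatorname{rank}P_m\le2m,\qquad\|Q_mSQ_m\|\le3\Delta/m\quad(m\ge k).\tag{3}$$

**Levels.** Level $\ell\ge1$ has the parameters

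$$m=2^{\ell-1},\qquad\bar m=\max\{m,k\},\qquad v_\ell=\frac{k}{m\bar m}.$$

Set $v_0=1$. The last level $L$ is the first with $v_L\le\epsilon^2$. Thus $L=O(\log(1/\epsilon))$, $v_{\ell-1}\le4v_\ell$, and $v_\ell\ge\epsilon^2/4$.

**Sketches.** The level-$\ell$ sketch of $x\in\mathcal P$ contains:

- the index of $a$ and the integer $\|r\|^2$;
- the rounded coordinates of $P_mr$, and the length $\|Q_mr\|$ rounded down to a number $\omega$;
- the signs of $\langle g_i,Q_mr\rangle$ for fresh shared standard Gaussian vectors $g_1,\dots,g_m$.

Let $r'$ be the vector obtained from $r$ by these roundings, with the direction of $Q_mr$ unchanged. The precision is chosen so that $\|r'-r\|\le1$. The sketch has $\tilde O(m)$ bits, and the server decodes it as

$$\hat r=P_mr'+\frac{\omega\sqrt{\pi/2}}{m}\sum_{i=1}^m\operatorname{sign}\langle g_i,Q_mr\rangle\,Q_mg_i .$$

**Candidates.** A *candidate* $C$ consists of centers $c_1,\dots,c_k$ of norm at most $R$ and declared sizes $n_1,\dots,n_k\in\{1,\dots,N\}$ such that

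$$n_j\langle w,c_j\rangle^2\le w^\top Sw\quad\text{for all }j\text{ and all }w\text{ orthogonal to the anchors.}\tag{4}$$

Write $q_C(x)=\min_j\|x-c_j\|^2$ and $F(C)=\sum_xq_C(x)$.

The level-$\ell$ *description* $\theta_\ell$ of $C$ is random. It lists, for every $j$ and every anchor $a$,

$$n_j,\qquad b_{aj}=\lceil\|c_j-a\|^2\rceil,\qquad e_{aj}=\lceil\|Q_m(c_j-a)\|\rceil,\qquad\tilde c_j\sim\mathcal N(c_j,\Gamma_j),$$

where

$$\Gamma_j=I+\frac{Q_{\bar m}SQ_{\bar m}}{\bar m\,n_j}.$$

The perturbations are independent across centers and levels. Descriptions are never transmitted.

**Score.** For $x\in\mathcal P$, let $u_0=(\min_j\sqrt{b_{aj}}+\lceil\|r\|\rceil)^2$, with $b_{aj}$ read from $\theta_1$. From the level-$\ell$ sketch and description, define

$$s_j=\sqrt{b_{aj}}+\frac{\|r\|e_{aj}}{\sqrt m}+\sqrt{\hat r^\top\Gamma_j\hat r},$$

$$y_j=\|r\|^2+b_{aj}-2\langle\hat r,\tilde c_j-a\rangle+2\tau s_j,$$

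$$u_\ell=\max\{0,\min\{u_{\ell-1},y_1,\dots,y_k\}\},\qquad Z_\ell=\frac{u_{\ell-1}-u_\ell}{\|r\|^2}\ge0 .$$

Here $\tau$ is a large constant times $\sqrt{\log U}$. The numbers $u_0\ge u_1\ge\cdots$ are increasingly precise upper estimates of $q_C(x)$.

Let $H_\ell=\tilde O(k\bar m)$ be the number given by Lemma 4. Put $\lambda_\ell=\epsilon/v_\ell$ and $N_\ell=\lceil H_\ell v_\ell/\epsilon^2\rceil$. For each $\ell$, a fresh batch of $N_\ell$ points is drawn by norm sampling of the residuals. Their sketches of levels $1,\dots,\ell$ are uploaded. The *score* of a candidate is

$$\hat F(C)=\sum_{x\notin\mathcal P}q_C(x)+\sum_{x\in\mathcal P}u_0(x)-\Delta\sum_{\ell=1}^L\frac1{\lambda_\ell N_\ell}\sum_{i=1}^{N_\ell}\mathbb E_\theta\ln(1+\lambda_\ell Z_{\ell,i}).\tag{5}$$

Here $Z_{\ell,i}$ is the value of $Z_\ell$ on the $i$-th point of batch $\ell$, and $\mathbb E_\theta$ averages over the descriptions of $C$. The server can evaluate (5) for every candidate without further communication.

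**Algorithm 1: Multilevel Federated Kernel k-Means**

1. The users and the server run PP.
2. They compute the anchors, the statistics of each anchor and the matrix $S$.
3. The users upload the sketches of the $L$ batches.
4. The server picks a candidate whose score is within $\epsilon\Delta$ of the infimum. It broadcasts the centers, rounded to integer coordinates.
5. Each user labels each of its points by the nearest center.

The algorithm aborts if a number does not fit in its allotted word.

## 5 THEORETICAL ANALYSIS

The two mechanisms are analyzed in Sections 5.1 and 5.2 and combined in Section 5.3. The matching lower bound is given in Section 5.4.

### 5.1 Distortion Analysis for PP

**Theorem 1.** *PP outputs points $X$ in dimension $d=\tilde O(\min\{\epsilon^{-2},\sqrt k/\epsilon\})$. With probability at least $0.98$, there is a number $\beta$ with $|\beta|=\tilde O(\mathrm{OPT}+1)$ such that, for every partition $Y$,*

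$$|f_X(Y)-\beta-f_K(Y)|\le\epsilon f_K(Y)+\tilde O(\epsilon)(\mathrm{OPT}+1).$$

The shift $\beta$ is common to all partitions, so it does not affect their comparison. The proof is given in Appendix B.

### 5.2 Approximation Ratio Analysis for MLS

**Theorem 2.** *With probability at least $0.95$, MLS outputs a partition $Y$ with $f_X(Y)\le(1+\tilde O(\epsilon))\,\mathrm{OPT}_X$.*

The proof, in Appendix C, does not show that all scores are accurate. It shows that no score is much too small and that the score of one optimal solution is not much too large. Variance bounds are needed only for that solution.

### 5.3 Communication Cost Analysis

**Theorem 3.** *For every kernel, Algorithm 1, run with $\epsilon$ divided by a polylogarithmic factor, is $\epsilon$-accurate. It broadcasts $\tilde O(k/\epsilon^2)$ bits, its upload cost is $\tilde O(Mk+k^2/\epsilon^2)$, and its total cost is $\tilde O((M+k)k/\epsilon^2)$.*

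No eigengap, separation or distributional assumption is made, and the input dimension does not appear. The proof is given in Appendix D.

For the linear kernel on $\mathbb R^p$, explicit centers can be obtained afterwards if each user uploads its $k$ cluster sums and sizes. The total cost is then $\tilde O(Mkp+(M+k)k/\epsilon^2)$, in which $p$ is not multiplied by a power of $1/\epsilon$.

### 5.4 Lower Bound Analysis

**Theorem 4.** *There is a constant $\epsilon_0>0$ such that the following holds for all $M,k\ge2$ and $\epsilon\le\epsilon_0$. Every $\epsilon$-accurate algorithm for the linear kernel, or for the Gaussian kernel, has total cost $\Omega(Mk/\epsilon^2)$ and upload cost $\Omega(M+k/\epsilon^2)$. The hard inputs have dimension $O(\epsilon^{-2})$, with $N$ and $\Lambda$ polynomial in $Mk/\epsilon$.*

The number of rounds is unrestricted. The proof is given in Appendix E. Theorems 3 and 4 together give the main result.

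**Corollary 1.** *Let $\epsilon\le\epsilon_0$. If $k=O(M)$, the optimal worst-case total cost of federated kernel k-means is $\tilde\Theta(Mk/\epsilon^2)$. For fixed $k$ and every $M\ge2$, the optimal worst-case upload cost is $\tilde\Theta(M+1/\epsilon^2)$.*

## 6 CONCLUSION

The communication complexity of federated kernel k-means was shown to be $\tilde\Theta(k/\epsilon^2)$ bits per user whenever $k=O(M)$. Three limitations remain:

1. When $k$ is much larger than $M$, the two bounds on the total cost differ by a factor of about $k/M$. For very large $k$, the coreset methods in Table 1 are cheaper than Algorithm 1.
2. Only communication is optimized. In particular, the server's search is not claimed to run in polynomial time.
3. No formal privacy guarantee is claimed.

## REFERENCES

Anonymous. A communication efficient federated kernel k-means. Manuscript under double-blind review.

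D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, 2007.

M.-F. Balcan, S. Ehrlich, and Y. Liang. Distributed k-means and k-median clustering on general topologies. In *NeurIPS*, 2013.

M.-F. Balcan, Y. Liang, L. Song, D. Woodruff, and B. Xie. Communication efficient distributed kernel principal component analysis. In *KDD*, 2016.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing*, 2012.

M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

J. Chen, H. Sun, D. Woodruff, and Q. Zhang. Communication-optimal distributed clustering. In *NeurIPS*, 2016.

K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei. On the relative error of random Fourier features for preserving kernel distance. In *ICLR*, 2023.

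M. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. In *STOC*, 2015.

V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn, and O. A. Sheikh-Omar. Improved coresets for Euclidean k-means. In *NeurIPS*, 2022.

V. Cohen-Addad, L. Wang, D. Woodruff, and S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615, 2026.

A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 2004.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 2017.

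K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. In *STOC*, 2019.

D. McAllester. PAC-Bayesian model averaging. In *COLT*, 1999.

J. Phillips, E. Verbin, and Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. In *SODA*, 2012.

M. Prabhu, C. Schwiegelshohn, and S. Shyam. Approximation preserving coresets. In *ICML*, 2026.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

X. Zhu, Y. Tian, L. Huang, and Z. Huang. Space complexity of Euclidean clustering. arXiv:2403.02971, 2024.

## A TWO STANDARD LEMMAS

**Lemma 1.** *Let $\Sigma=\sum_it_it_i^\top$ have trace $E>0$ and dimension $d=U^{O(1)}$, and let $D\ge1$. Let $\hat\Sigma$ be the average of $E\,tt^\top/\|t\|^2$ over $s=O(D\log U)$ norm samples $t$. Then $\Sigma\preceq2\hat\Sigma+(E/D)I$ with high probability.*

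*Proof.* Put $\mu=E/D$. The matrices

$$(\Sigma+\mu I)^{-1/2}\big(E\,tt^\top/\|t\|^2+\mu I\big)(\Sigma+\mu I)^{-1/2}$$

are independent and positive semidefinite, with mean $I$ and norm at most $D+1$. By the matrix Chernoff bound (Tropp, 2012), their average is at least $I/2$ except with probability $de^{-s/(8(D+1))}$. This says that $\hat\Sigma+\mu I\succeq(\Sigma+\mu I)/2$. □

**Lemma 2.** *Fix vectors $t_1,\dots,t_N$ and $0<\eta\le1$. Let $G$ have $d'=O(\eta^{-2}\log U)$ rows and independent $\mathcal N(0,1/d')$ entries. With high probability, every index set $I$ satisfies*

$$\Big|\,\big\|G\textstyle\sum_{i\in I}t_i\big\|-\big\|\sum_{i\in I}t_i\big\|\,\Big|\le\eta\sum_{i\in I}\|t_i\|.$$

*Proof.* Liaw et al. (2017) show that, for a bounded set $\mathcal T$, with probability at least $1-2e^{-u^2}$,

$$\sup_{w\in\mathcal T}\big|\|Gw\|-\|w\|\big|\le\frac{O(1)}{\sqrt{d'}}\Big(\mathbb E\sup_{w\in\mathcal T}|\langle g,w\rangle|+u\sup_{w\in\mathcal T}\|w\|\Big),$$

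where $g$ is a standard Gaussian vector. Take $\mathcal T$ to be the convex hull of the vectors $\pm t_i/\|t_i\|$ with $t_i\neq0$, and take $u=O(\sqrt{\log U})$. The expectation is at most $\sqrt{2\ln(2N)}$. Finally, $\sum_It_i/\sum_I\|t_i\|$ lies in $\mathcal T$. □

## B PROOF OF THEOREM 1

For two distinct feature vectors, the ratio of the embedded squared distance to the original one is distributed as $\chi^2_{d_0}/d_0$. With high probability, all squared distances and squared norms are therefore preserved within $1\pm\epsilon$. By (1), so are all clustering costs.

The function $\sqrt{f_X(Y)}$ is 1-Lipschitz in $X$ for the Frobenius norm, and all norms below are $U^{O(1)}$. Each rounding step thus changes all costs and sums of squared norms by at most $\epsilon$. These errors are absorbed in the statement. This proves the theorem when $k>\epsilon^{-2}$.

Suppose $k\le\epsilon^{-2}$. Let $E$ be the current sum of squared norms of the active vectors. By the seeding guarantee, its initial value satisfies $E_0=O(\log k)(\mathrm{OPT}+1)$ with probability $0.99$. Since $D\le2\sqrt k/\epsilon$, every round has

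$$\eta_D^2\le2\epsilon/L_0^2\le1/L_0^2.$$

Fix a round and write $\eta=\eta_D$. Let $T$ have the remainders $t_i$ after step 2 as its rows, and let $T'$ have their images in step 3 as its rows. Freezing does not change any cost, because the cost is additive over orthogonal subspaces.

The remainders are orthogonal to the sampled vectors, so Lemma 1 gives $\|T\|^2\le E/D$. Since $\Pi_Y$ has rank at most $k$,

$$\|\Pi_YT\|_F\le\sqrt{kE/D}.$$

Moreover, $\|\Pi_YT\|_F^2=\sum_{I\in Y}\|\sum_{i\in I}t_i\|^2/|I|$. Lemma 2, the triangle inequality and the Cauchy–Schwarz inequality give

$$\big|\|\Pi_YT'\|_F-\|\Pi_YT\|_F\big|\le\eta\Big(\sum_{I\in Y}\frac{(\sum_{i\in I}\|t_i\|)^2}{|I|}\Big)^{1/2}\le\eta\sqrt E .$$

Consequently, for all $Y$,

$$\big|\|\Pi_YT'\|_F^2-\|\Pi_YT\|_F^2\big|\le2\eta E\sqrt{k/D}+\eta^2E\le4\epsilon E/L_0 .$$

The rest of the change in cost is $\|T'\|_F^2-\|T\|_F^2$, which does not depend on $Y$. By Lemma 2 for singletons, its absolute value is at most $3E/L_0$. Hence $E=O(E_0)$ in every round. Summing over the $L_0$ rounds gives a common shift of size $O(E_0)$ and an error $O(\epsilon E_0)$.

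There are $k+\sum_D\tilde O(D)=\tilde O(\sqrt k/\epsilon)$ frozen coordinates. The last active dimension is $\tilde O(k/(D\epsilon^2))=\tilde O(\sqrt k/\epsilon)$. □

## C PROOF OF THEOREM 2

Condition on the preparation satisfying

$$\mathrm{OPT}_X\le\Delta\le O(\log k)\,\mathrm{OPT}_X,\qquad\Sigma\preceq S.$$

This has probability at least $0.98$. Assume $\Delta>0$.

Let $Y^*$ be an optimal partition of $X$ into $k$ nonempty clusters, and let $C^*$ consist of its means and true sizes. Let $j(x)$ be the cluster of $x$. By optimality, $c_{j(x)}$ is a nearest center to $x$, and $F(C^*)=\mathrm{OPT}_X$.

If $w$ is orthogonal to the anchors, then $\langle w,c_j\rangle$ is the average of $\langle w,r\rangle$ over cluster $j$. Hence $n_j\langle w,c_j\rangle^2\le w^\top\Sigma w\le w^\top Sw$, so $C^*$ is a candidate.

In the next lemma, expectations are over both the sketches and the descriptions.

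**Lemma 3.** *Every candidate satisfies*

$$\sum_{x\in\mathcal P}\mathbb E\,u_L(x)\ge\sum_{x\in\mathcal P}q_C(x)-1.\tag{6}$$

*For $C=C^*$ and $0\le\ell\le L$,*

$$\sum_{x\in\mathcal P}\frac{\mathbb E\,(u_\ell(x)-q_C(x))^2}{\|r\|^2}=\tilde O(v_\ell)\,\Delta.\tag{7}$$

*Proof.* The triangle inequality and $\|r\|\ge1$ give

$$\sqrt{q_C(x)}\le\sqrt{u_0}\le\sqrt{q_C(x)}+4\|r\|.$$

Thus $(u_0-q_C)^2/\|r\|^2=O(q_C+\|r\|^2)$, which proves (7) for $\ell=0$.

Now let $\ell\ge1$ and write $Q=Q_m$. For a fixed $w$, the variable $\operatorname{sign}\langle g,Qr\rangle\langle Qg,w\rangle$ has absolute value $|\langle g,Qw\rangle|$ and mean $\sqrt{2/\pi}\,\langle Qr,w\rangle/\|Qr\|$. (If $Qr=0$, then $\omega=0$ and this term is absent.) Three facts follow:

- $\mathbb E\hat r=r'$;
- $\langle\hat r-r',w\rangle$ is sub-Gaussian with parameter $O(\|r\|\|Qw\|/\sqrt m)$;
- $\mathrm{Cov}(\hat r)\preceq(2\|r\|^2/m)I$.

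Decompose the error as

$$\langle\hat r,\tilde c_j-a\rangle-\langle r,c_j-a\rangle=\langle r'-r,c_j-a\rangle+\langle\hat r-r',c_j-a\rangle+\langle\hat r,\tilde c_j-c_j\rangle .$$

The first term is at most $\sqrt{b_{aj}}$ in absolute value. The second is sub-Gaussian with parameter $O(\|r\|e_{aj}/\sqrt m)$. Given $\hat r$, the third is a centered Gaussian with variance $\hat r^\top\Gamma_j\hat r$.

For fixed $C$ and $x$, the error is therefore at most $\tau s_j$ in absolute value, for all $j$ and all levels, with high probability. On this event

$$\|x-c_j\|^2\le y_j\le\|x-c_j\|^2+1+4\tau s_j,$$

and induction on $\ell$ gives

$$q_C(x)\le u_\ell\le\|x-c_j\|^2+1+4\tau s_j\quad\text{for every }j.\tag{8}$$

Both $u_\ell$ and $q_C$ always lie in $[0,u_0]$, and $u_0\le U^{O(1)}$ independently of $\tau$. For a large enough constant in $\tau$, the exceptional events contribute at most $1\le\epsilon^2\Delta$ to the sums in (6) and (7). This proves (6).

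For (7), apply (8) with $j=j(x)$. Since $\epsilon^2\le4v_\ell$, it suffices to bound each of the following three sums by $O((v_\ell+\epsilon^2)\Delta)$.

*Rounding.* Since $\sum_x\|c_j-a\|^2\le2\,\mathrm{OPT}_X+2\Delta\le4\Delta$, (2) gives

$$\sum_{x\in\mathcal P}\frac{1+b_{aj}}{\|r\|^2}=O(\epsilon^2\Delta).$$

*Sketch noise.* By the definition of $e_{aj}$,

$$\sum_x\frac{e_{aj}^2}m\le2N+\frac2m\sum_x\|Q(c_j-a)\|^2.$$

If $m<k$, the last sum is at most $4\Delta$, and $v_\ell=1/m$. If $m\ge k$, then $Qa=0$ and $v_\ell=k/m^2$. In that case (3) shows that the last sum is

$$\|\Pi_{Y^*}XQ\|_F^2\le k\|Q\Sigma Q\|\le3k\Delta/m.$$

In both cases the total is $O((v_\ell+\epsilon^2)\Delta)$.

*Perturbation noise.* By (3),

$$\|\Gamma_j\|\le1+\frac{3\Delta}{\bar m^2n_j},\qquad\mathrm{Tr}\,\Gamma_j\le d+\frac{3\Delta}{\bar mn_j}.$$

The bound on $\mathrm{Cov}(\hat r)$ and $\|r'\|\le2\|r\|$ then give

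$$\frac{\mathbb E\,\hat r^\top\Gamma_j\hat r}{\|r\|^2}\le4\|\Gamma_j\|+\frac{2\,\mathrm{Tr}\,\Gamma_j}m=O\Big(d+\frac\Delta{m\bar mn_j}\Big).$$

Since $\sum_x1/n_{j(x)}=k$, the sum over $x$ is $O(Nd+v_\ell\Delta)$, and (2) applies. □

**Lemma 4.** *For each $\ell$ there are a public number $H_\ell=\tilde O(k\bar m)$ and a distribution $\pi_\ell$, determined by the anchors and $S$, with the following property. For every candidate $C$, the law $\rho_C$ of $(\theta_1,\dots,\theta_\ell)$ satisfies $\mathrm{KL}(\rho_C\|\pi_\ell)+\ln(100L)\le H_\ell$.*

*Proof.* Let the levels be independent under $\pi_\ell$, and consider one level. Its $O(k^2)$ integers are drawn uniformly from their ranges, which have size $U^{O(1)}$. They contribute $O(k^2\log U)$ to the divergence.

Write $P=P_{\bar m}$ and $Q=Q_{\bar m}$. Given $n_j$, draw $\tilde c_j$ from $\mathcal N(0,\Gamma_j+R^2P)$. The matrix $\Gamma_j$ commutes with $P$ and is the identity on its range. The formula for the divergence between Gaussians therefore bounds the contribution of $\tilde c_j$ by

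$$\tfrac12\Big(\operatorname{rank}(P)\ln(1+R^2)+1+(Qc_j)^\top\Gamma_j^{-1}Qc_j\Big).$$

By (4), $(Qc_j)(Qc_j)^\top\preceq QSQ/n_j\preceq\bar m\,\Gamma_j$, so the quadratic form is at most $\bar m$. Summing over the centers and the levels gives $\tilde O(k^2+k\bar m)=\tilde O(k\bar m)$. □

**No score is much too small.** Fix $\ell$, and write $\lambda=\lambda_\ell$ and $\theta=(\theta_1,\dots,\theta_\ell)$. Let $\mu_\ell(\theta)$ be the mean of $Z_\ell$ over a sampled point and its sketches. Put

$$h(\theta)=\sum_{i=1}^{N_\ell}\ln(1+\lambda Z_{\ell,i})-N_\ell\lambda\mu_\ell(\theta).$$

For fixed $\theta$, independence gives

$$\mathbb Ee^{h(\theta)}=(1+\lambda\mu_\ell)^{N_\ell}e^{-N_\ell\lambda\mu_\ell}\le1.$$

By Fubini's theorem and Markov's inequality, $\mathbb E_{\pi_\ell}e^h\le100L$ except with probability $1/(100L)$. On this event, the Donsker–Varadhan inequality and Lemma 4 give, for all candidates at once,

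$$\mathbb E_{\rho_C}h\le\mathrm{KL}(\rho_C\|\pi_\ell)+\ln\mathbb E_{\pi_\ell}e^h\le H_\ell\le\epsilon\lambda N_\ell .$$

So the $\ell$-th summand in the last term of (5) is at most $\mathbb E_{\rho_C}\mu_\ell+\epsilon$.

A point is sampled with probability $\|r\|^2/\Delta$. Therefore

$$\Delta\,\mathbb E_{\rho_C}\mu_\ell=\sum_{x\in\mathcal P}\mathbb E(u_{\ell-1}-u_\ell).\tag{9}$$

These sums telescope. By (6), with probability at least $0.99$,

$$\hat F(C)\ge F(C)-(L+1)\epsilon\Delta\quad\text{for every candidate }C.\tag{10}$$

**The score of $C^*$ is not much too large.** For $C^*$, (7) gives

$$\mathbb EZ_\ell^2=\frac1\Delta\sum_{x\in\mathcal P}\frac{\mathbb E(u_{\ell-1}-u_\ell)^2}{\|r\|^2}=\tilde O(v_\ell).$$

The variables $V_i=\lambda^{-1}\mathbb E_\theta\ln(1+\lambda Z_{\ell,i})$ are independent and identically distributed. Since $z-z^2/2\le\ln(1+z)\le z$ for $z\ge0$,

$$\mathbb EV_i\ge\mathbb EZ_\ell-\tilde O(\epsilon),\qquad\mathbb EV_i^2=\tilde O(v_\ell).$$

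Their average has variance $\tilde O(v_\ell)/N_\ell=\tilde O(\epsilon^2)$. By Chebyshev's inequality, with probability at least $0.99$ this average is at least $\mathbb EZ_\ell-\tilde O(\epsilon)$ at every level.

Also, the Cauchy–Schwarz inequality and (7) give

$$\sum_{x\in\mathcal P}\mathbb E(u_L-q_{C^*})\le\sqrt{\Delta\cdot\tilde O(v_L)\Delta}=\tilde O(\epsilon)\Delta.$$

Together with (9), this yields

$$\hat F(C^*)\le\mathrm{OPT}_X+\tilde O(\epsilon)\Delta.\tag{11}$$

By (10) and (11), the selected candidate has $F(C)\le\mathrm{OPT}_X+\tilde O(\epsilon)\Delta$. Rounding its centers changes $\sqrt F$ by at most $\sqrt{Nd}\le\epsilon\sqrt\Delta$. The nearest-center partition costs no more than these centers do. Since $\Delta=O(\log k)\mathrm{OPT}_X$, the theorem follows. □

## D PROOF OF THEOREM 3

**Accuracy.** Theorems 1 and 2 both apply with probability at least $0.9$. Theorem 1, applied to an optimal partition for $K$, gives

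$$\mathrm{OPT}_X\le\beta+\mathrm{OPT}+\tilde O(\epsilon)(\mathrm{OPT}+1)=\tilde O(\mathrm{OPT}+1).$$

Applying Theorem 2, and then Theorem 1 to the output $Y$, gives

$$f_K(Y)\le\mathrm{OPT}+\tilde O(\epsilon)(\mathrm{OPT}+1).$$

After $\epsilon$ is divided by a polylogarithmic factor, the error is at most $\epsilon(\mathrm{OPT}+1)/3$.

A cluster containing two distinct feature vectors costs at least $1/2$. If $\mathrm{OPT}>0$, then $\mathrm{OPT}\ge1/2$ and the error is at most $\epsilon\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, then $f_K(Y)<1/2$, which forces $f_K(Y)=0$.

**Cost.** The broadcast vectors are the following.

- The anchors of PP take $kd_0$ words.
- Round $D$ of PP uses $\tilde O(D)$ vectors of dimension $\tilde O(k/(D\epsilon^2))$.
- The anchors and final centers of MLS take $O(kd)$ words.
- The samples defining $S$ take $\tilde O(d^2)$ words.

Each item is $\tilde O(k/\epsilon^2)$ bits, and there are $O(\log(1/\epsilon))$ rounds of PP. Each vector is uploaded at most once. The sampling overhead and the anchor statistics take $\tilde O(k)$ bits per user. Finally, batch $\ell$ takes

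$$N_\ell\cdot\tilde O(m)=\tilde O\Big(k\bar m\cdot\frac k{m\bar m}\cdot\frac m{\epsilon^2}\Big)=\tilde O\Big(\frac{k^2}{\epsilon^2}\Big)$$

bits. Adding these costs proves the theorem. □

## E PROOF OF THEOREM 4

Information is measured in nats.

**Lemma 5.** *Let $A$ and $B$ be independent standard Gaussian vectors in $\mathbb R^n$ that remain independent given a random variable $T$. Then*

$$\mathbb E\big(\mathbb E[\langle A,B\rangle\mid T]\big)^2\le2I(A;T)+2I(B;T).$$

*Proof.* Let $\mu_A,\mu_B$ and $\Sigma_A,\Sigma_B$ be the conditional means and covariances. Conditional independence gives

$$\mathrm{Var}(\langle A,B\rangle\mid T)=\mathrm{Tr}(\Sigma_A\Sigma_B)+\mu_A^\top\Sigma_B\mu_A+\mu_B^\top\Sigma_A\mu_B\ge n+\ln\det\Sigma_A+\ln\det\Sigma_B.$$

The last step applies $z\ge1+\ln z$ to the eigenvalues of $\Sigma_A\Sigma_B$.

A Gaussian maximizes entropy for a given covariance, so $\mathbb E\ln\det\Sigma_A\ge-2I(A;T)$, and likewise for $B$. Since $\langle A,B\rangle$ has mean $0$ and variance $n$, the law of total variance finishes the proof. □

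The linear kernel is treated first.

**Hard input.** Let

$$h=\lfloor k/2\rfloor,\qquad n=\lfloor(100\epsilon)^{-2}\rfloor,\qquad J=(M-1)h,\qquad W=\lceil256J/\epsilon^2\rceil.$$

Draw independent standard Gaussian vectors $B_j$ and $A_{ij}$ in $\mathbb R^n$, for $j\le h$ and $2\le i\le M$. A bar denotes normalization to unit length.

- User 1 holds $W$ copies of each point $(\pm\bar B_j,10j)$. If $k$ is odd, it also holds $W$ copies of the origin. These are the $k$ *heavy locations*.
- User $i\ge2$ holds one copy of each point $(\bar A_{ij},10j)$.

With probability $0.99$, distinct points are at distance $\Omega(1/(kM^2))$, so a polynomial $\Lambda$ suffices after scaling. On other inputs, the algorithm is cut off at its cost bound. It therefore fails with probability at most $0.11$.

**The labels predict inner products.** Put $z_{ij}=\langle\bar A_{ij},\bar B_j\rangle$. Using the heavy locations as centers shows that

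$$\mathrm{OPT}\le\sum_{i,j}(2-2|z_{ij}|)\le2J.$$

A successful output costs at most $4J$. By Markov's inequality, at least three quarters of the copies of each heavy location are within $\epsilon/4$ of their cluster mean. The heavy locations are at mutual distance at least 2. Hence each has exactly one cluster mean within $\epsilon/4$, these are all the means, and most copies of a location carry the label of its mean.

Let $\sigma_{ij}=1$ if the $j$-th point of user $i$ receives the most frequent label of $(\bar B_j,10j)$, and let $\sigma_{ij}=-1$ otherwise. On success, this point is at distance at least $\sqrt{2-2\sigma_{ij}z_{ij}}-\epsilon/4$ from its mean. Its cost is thus at least $2-2\sigma_{ij}z_{ij}-\epsilon$. Comparison with $(1+\epsilon)\mathrm{OPT}$ gives

$$\frac1J\sum_{i,j}(|z_{ij}|-\sigma_{ij}z_{ij})\le\frac{3\epsilon}2 .$$

On failure, each summand is at most $2|z_{ij}|$. Now $\mathbb Ez_{ij}^2=1/n$ and $\mathbb E|z_{ij}|\ge\sqrt{2/(\pi n)}$. By the Cauchy–Schwarz inequality,

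$$\frac1J\sum_{i,j}\mathbb E[\sigma_{ij}z_{ij}]\ge\frac{\sqrt{2/\pi}-2\sqrt{0.11}-0.015}{\sqrt n}\ge\frac{0.1}{\sqrt n}.$$

The lengths of the Gaussian vectors are independent of the input, and $(\mathbb E\|B_j\|)^2\ge n/2$. Therefore

$$\frac1J\sum_{i,j}\mathbb E\big[\sigma_{ij}\langle A_{ij},B_j\rangle\big]\ge\frac{\sqrt n}{20}.\tag{12}$$

**Prediction requires communication.** Let $\chi$ assign independent uniform signs to the $k$ labels. Let $\mathcal R$ consist of $\chi$ and all the randomness of the algorithm. For $i\ge2$, let $T_i$ consist of:

- $\mathcal R$ and the history of link $i$;
- for each $j$, the sign $\chi_{ij}$ of the label of the $j$-th point of user $i$;
- for each $j$, the sign $\chi'_j$ of the most frequent label of $(\bar B_j,10j)$.

Given $\mathcal R$, this is the transcript of a deterministic two-party protocol between user $i$ and all the other parties. The inputs producing a given transcript form a product set. Hence $A_{ij}$ and $B_j$ remain independent given $T_i$.

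Averaging over $\chi$ turns $\chi_{ij}\chi'_j$ into $(1+\sigma_{ij})/2$. Since $\mathbb E\langle A_{ij},B_j\rangle=0$,

$$\mathbb E\big[\sigma_{ij}\langle A_{ij},B_j\rangle\big]=2\,\mathbb E\big[\chi_{ij}\chi'_j\langle A_{ij},B_j\rangle\big]\le2\sqrt{\mathbb E\big(\mathbb E[\langle A_{ij},B_j\rangle\mid T_i]\big)^2}.$$

By independence across $j$, each of $\sum_jI(A_{ij};T_i)$ and $\sum_jI(B_j;T_i)$ is at most $H(T_i\mid\mathcal R)$. Combining (12), the Cauchy–Schwarz inequality and Lemma 5 gives

$$4\sum_{i=2}^MH(T_i\mid\mathcal R)\ge\frac{Jn}{1600}.\tag{13}$$

A random binary string of expected length $b$ has entropy $O(b+1)$. If link $i$ carries $b_i$ bits in expectation, then $H(T_i\mid\mathcal R)=O(b_i+h)$. For small $\epsilon_0$, (13) gives

$$\sum_ib_i=\Omega(Jn)=\Omega(Mk/\epsilon^2).$$

**Upload cost.** The server has no data, so $\mathcal R$ and the uploads determine every link history. If the upload cost is $b$, then $H(T_i\mid\mathcal R)=O(b+h)$ for every $i$. Now (13) gives $b=\Omega(k/\epsilon^2)$.

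For the term $\Omega(M)$, let user 1 hold the points $1,\dots,k$ on a line, and let every other user hold the point $1$. The optimum is zero, so user 1 must use $k$ labels. If the point of user $i$ is moved to $10k$, the optimum is at most 1 and that point must form its own cluster. User 1 must then use fewer than $k$ labels.

If user $i$ is never asked to upload in the first instance, user 1 outputs the same labels in both instances, and one of the two outputs is wrong. Thus every user $i\ge2$ uploads with probability at least $0.8$ in the first instance. This gives $b=\Omega(M)$.

**Gaussian kernel.** Multiply all points by a factor $\gamma$ that is a sufficiently small inverse polynomial in $Mk/\epsilon$. Each squared feature distance $2-2e^{-\gamma^2\|x-x'\|^2}$ then lies between $1-\epsilon$ and $1$ times $2\gamma^2\|x-x'\|^2$. By (1), an $\epsilon$-accurate algorithm for the Gaussian kernel is $3\epsilon$-accurate for the linear kernel on these inputs. The same bounds follow. □
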